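# Let Sleeping Gradients Lie? Backoff Rules for SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babanezhad et al. speed up stochastic variance-reduced gradient (SVRG) methods by skipping an example for exponentially longer stretches while its gradient keeps coming back zero. We ask how fast these stretches can grow without harming convergence. We (i) prove a lower bound for all rules in which each example keeps its own counter, and deduce that the original heuristic can need $2^{\Omega(k)}$ iterations on an SVM with $k$ support vectors, (ii) give an *additive* backoff rule that keeps the linear rate of SVRG and matches the lower bound up to a constant, and (iii) show that with one *shared* counter, gradient descent tolerates doubling but no larger growth factor.

## 1 Introduction

Many learning problems take the regularized form

$$\min_{x\in\mathbb R^d} f(x)=\frac\lambda2\|x\|^2+\frac1n\sum_{i=1}^n g_i(x),\tag{1}$$

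with smooth convex losses $g_i$. For losses like the Huberized hinge, most examples may have $g_i'(x^*)=0$ at the solution $x^*$. The others are the *support vectors*. SVRG [1] solves (1) at a linear rate, but on such problems it spends most of its time computing zeros.

Babanezhad et al. [2, Algorithm 3] attack this waste with exponential backoff: each consecutive zero doubles the number of times an example is skipped. They report large gains and present the rule as a heuristic. We know of no convergence analysis for it.

Related methods obtain guarantees in other ways. Shrinking [3] re-examines the discarded examples before it stops. Safe screening and safe skipping [4, 5, 6] omit a computation only after certifying that it is unnecessary. Lazy aggregation [7] reuses a gradient when a test bounds the resulting error. Backoff certifies nothing, so a sleeping example can be badly violated without anyone noticing. It could be viewed as non-uniform sampling, but in the standard analysis [8], sampling an example $D$ times less often divides the step size by $D$.

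This paper determines how much backoff is safe. We first bound what any per-example rule can achieve, and show that the exponential rule can be exponentially slow (§3). We then give an additive rule that attains the bound (§4). Finally, we show that a shared counter escapes the bound, and that its critical growth factor is exactly two (§5).

## 2 Notation and the Skipping Heuristic

Each $g_i$ is convex with an $L$-Lipschitz gradient, and $0<\lambda\le L$. We write $\kappa=L/\lambda$ and $K=\kappa/n$, and we call $n$ stochastic iterations a *pass*. For $K\ge1$, SVRG needs $O(K)$ passes per digit of accuracy.

Our running example is the Huberized SVM (HSVM) with threshold $1/2$ and the labels absorbed into the features:

$$g_i(x)=\phi\big(\tfrac32-a_i^Tx\big),\qquad 
\phi(r)=\begin{cases}0&r\le0,\\ r^2/2&0\le r\le1,\\ r-1/2&r\ge1.\end{cases}$$

If all $\|a_i\|\le1$, we can take $L=1$.

SVRG draws $i$ uniformly and sets

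$$x_{t+1}=x_t-\eta\big(\lambda x_t+g_i'(x_t)-g_i'(w)+\mu\big),\qquad \mu=\frac1n\sum_j g_j'(w).\tag{2}$$

The snapshot $w$ is moved to the current iterate every $m$ iterations. The heuristic of [2] filters every request for a gradient, including those in $\mu$. After the $p$-th consecutive zero evaluation of $g_i'$, it answers the next $2^{\max\{0,p-2\}}$ requests for $g_i'$ with zero.

## 3 Limits of Local Skipping

Fix the random seed of a method. Its *null run* is its run on the problem where every $g_i\equiv0$. Call an evaluation of $g_i'$ a *probe* if all earlier evaluations of $g_i'$ returned zero.

We call a method *local* if, on every problem and for every $N$, the examples probed during the first $N$ iterations form, in order, a subsequence of the corresponding list in the null run. This holds when the sampled indices depend only on the seed and each example decides from its own history whether to be skipped.

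We call it a *span method* if, on linear models started at $x_0=0$, all iterates and evaluation points are linear combinations of the gradients returned so far. SVRG with the heuristic has both properties.

**Proposition 1.** *Let $K\ge18$, $k\le n$ and $1\le W\le k/90$. Suppose that during the first $N$ iterations of its null run, a local span method evaluates each example at most $W$ times in expectation. Then there is a problem (1) with $k$ support vectors on which, with probability at least $2/3$,*

$$\min_{t\le N}\|x_t-x^*\|^2\ge\tfrac12\exp\big(-570\,W/\sqrt K\big)\,\|x_0-x^*\|^2.$$

Appendix A contains the proof, and we have not optimized the constants. The instance is a one-sided version of Nesterov's chain [9], with links assigned to random examples as in Woodworth & Srebro [10]. Each link has zero gradient until the previous one is found, so it looks exactly like an example that deserves to be skipped.

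It follows that to guarantee a small expected relative error $\epsilon$, a local span method must evaluate an always-zero example

$$\Omega\big(\min\{k,\ \sqrt K\log(1/\epsilon)\}\big)\tag{3}$$

times. For instance, skipping $p^a$ requests after $p$ zeros gives $W=O(T^{1/(a+1)})$ in $T$ passes when $m=n$. Such a rule can need $\Omega(K^{(a+1)/2})$ passes to reach constant accuracy. Every exponent $a>1$ therefore loses the rate of SVRG.

### 3.1 Exponential Backoff

For the heuristic of [2], $W$ is logarithmic in $N$. In this case the hard problem can also be realized as an ordinary HSVM.

**Proposition 2.** *Let $K\ge18$, $n\ge2k$, $0<\eta\le1$, $m\ge1$ and $32\le32N\le2^{k/4500}$. There are an HSVM with $\|a_i\|\le1$ and $2k$ support vectors, and a starting point, such that SVRG with the heuristic satisfies, with probability at least $2/3$,*

$$\min_{t\le N}\|x_t-x^*\|^2\ge\tfrac12\,(32N)^{-823/\sqrt K}\,\|x_0-x^*\|^2.$$

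Over an exponentially long horizon, the linear rate thus degrades to a polynomial rate whose exponent can be arbitrarily small. With $n=2k$ and $K=k^2$, the heuristic needs $2^{\Omega(k)}$ iterations to divide the squared distance by three. Without skipping, SVRG with its standard theoretical parameters needs $O(k^3\log k)$.

## 4 SVRG with Additive Backoff

Proposition 1 leaves open the exponent $a=1$, where each zero lengthens the skip by one. Algorithm 1 uses this rule, with two further changes. The skips are random, and an example that wakes up makes up for lost time with one long implicit step. That step uses

$$\operatorname{prox}_{\gamma g}(x)=\operatorname*{argmin}_z\ \gamma g(z)+\tfrac12\|z-x\|^2.$$

For the HSVM it costs no more than a gradient. If $r=\frac32-a_i^Tx>0$, it equals $x+\gamma\min\{1,r/(1+\gamma\|a_i\|^2)\}\,a_i$.

---

**Algorithm 1: SVRG with additive backoff**

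**Input:** $x_0$, step size $\eta$, cap $D\in\{2,3,\dots\}\cup\{\infty\}$.

Example $i$ has a counter $\delta_i$, and is *awake* if $\delta_i=1$. Start with all examples awake, and take a snapshot at $x_0$.

**Snapshot at $x$:** Set $w=x$ and evaluate $g_i'(w)$ for the awake examples. Let $\mathcal B$ contain those with a nonzero gradient, and set $\delta_i=2$ for those with a zero gradient. Set $\mu=\frac1n\sum_{i\in\mathcal B}g_i'(w)$.

**Iteration $t$:**

1. Draw $i$ uniformly and set $v=0$.
2. If $i$ is awake, set $v=g_i'(x_t)-g_i'(w)$ when $i\in\mathcal B$, and $v=g_i'(x_t)$ otherwise.
3. If $i$ is asleep, evaluate $g_i'(x_t)$ with probability $1/\delta_i$.
   - If it is zero, set $\delta_i=\min\{\delta_i+1,D\}$.
   - If it is nonzero, set $v=(x_t-\operatorname{prox}_{\eta\delta_ig_i}(x_t))/\eta$ and then $\delta_i=1$.
4. Set $x_{t+1}=(x_t-\eta(v+\mu))/(1+\eta\lambda)$.
5. With probability $1/n$, take a snapshot at $x_t$, using the examples that were awake before step 3.

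---

The random snapshot times come from [11, 12]. Implicit steps have been used for large importance weights in [13] and for variance reduction in [14]. The method stores $O(1)$ vectors, plus a counter and a bit for each example.

**Proposition 3.** *Let $\eta\le1/(9L)$ and $\rho(D)=1-\min\{\eta\lambda,\ 1/(2nD^2)\}$. Algorithm 1 has the following properties.*

*(a) For all $t$, $\ \mathbb E\|x_t-x^*\|^2\le2n\,\rho(D)^t\,\|x_0-x^*\|^2$.*

*(b) Even with $D=\infty$, almost surely $\|x_t-x^*\|^2=O(\rho(1)^t)$.*

*(c) In $T$ passes of the null run, each example is evaluated at most $\min\{D,\,2+2\sqrt T\}+T/D$ times in expectation.*

The proof is in Appendix B, and it needs no margin or non-degeneracy assumption. The idea is that a support vector with zero gradient contributes extra contraction. This pays for raising $\delta_i^2$ at a constant rate, and $\delta_i^2$ controls the damage done when the example is later missed.

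For $K\ge1$, take $\eta=1/(9L)$ and $D=\lfloor2\sqrt K\rfloor$. Then $\rho(D)=\rho(1)=1-1/(9\kappa)$, so *skipping leaves the guaranteed rate unchanged*. The method reaches relative error $\epsilon$ in $9K\log(2n/\epsilon)$ passes, during which it evaluates an always-zero example

$$O\big(\sqrt K\log(2n/\epsilon)\big)$$

times. For $\epsilon\le1/n$ and $k\ge\sqrt K\log(1/\epsilon)$, this matches (3) up to a constant. Without the cap, the rule has no parameter to tune. It then keeps the asymptotic rate while probing such an example only $O(\sqrt T)$ times.

## 5 Sharing the Counter

The lower bound exploits the fact that a sleeping example never learns that others have woken up. We now let all examples share one clock, in the deterministic case $m=1$ where (2) is gradient descent.

---

**Algorithm 2: Gradient descent with a shared counter**

**Input:** $x_0$, step size $\eta$, check times $1=\tau_0<\tau_1<\cdots$.

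Set the clock to $0$ and let $A=\{i:g_i'(x_0)\ne0\}$. Then repeat:

1. Set $x\leftarrow x-\eta\big(\lambda x+\frac1n\sum_{i\in A}g_i'(x)\big)$ and advance the clock.
2. If the clock equals some $\tau_j$, evaluate every $g_i'(x)$. If an example outside $A$ has a nonzero gradient, the check *fails* and the clock returns to $0$. Whether or not it fails, set $A=\{i:g_i'(x)\ne0\}$.

---

No step is ever undone, even though the steps before a failed check may have increased $f$.

**Proposition 4.** *(a) If $\tau_{j+1}\le2\tau_j$ for all $j$ and $\eta\le1/(L+\lambda)$, then every iterate of Algorithm 2 satisfies*

$$\|x_t-x^*\|^2\le(1-\eta\lambda)^t\|x_0-x^*\|^2.$$

*(b) If $\limsup_j\tau_{j+1}/\tau_j>2$, there are an HSVM with two examples in $\mathbb R^2$ and a starting point for which Algorithm 2 with $\eta=1/(L+\lambda)$ does not converge.*

Part (a) is the textbook bound for gradient descent. Its proof, in Appendix C, builds on the diminishing returns of gradient steps (see [15]). The progress made before a successful check covers an unverified stretch of equal length after it.

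Suppose that $\tau_j=2^j$ and that every non-support vector has zero gradient near $x^*$. By (a), only finitely many checks fail, so these examples are evaluated $O(\log t)$ times. This is the saving that the original heuristic aims for, now with a guarantee at every iteration.

## 6 Discussion

The safe amount of backoff depends on who holds the counter. With per-example counters, additive growth up to a cap of order $\sqrt{\kappa/n}$ is optimal, and exponential growth can be exponentially costly. With a shared counter, doubling is exactly the limit for gradient descent.

These are worst-case results, and we ran no experiments. Proposition 2 uses a constructed data set and starting point, so it does not conflict with the gains observed in [2]. Algorithm 1 saves work on examples with zero gradient, but it does not lower the worst-case total cost of accelerated methods [16]. We leave open whether the original heuristic always converges eventually, and whether Proposition 4(a) has an analogue for $m>1$.

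## Appendix A: Lower Bounds

We first construct the chain and prove Proposition 1, and then embed the chain in an HSVM.

Take $L=1$ and $\nu=n\lambda=1/K\le1/18$. Let $q\in(0,1)$ solve $(1-q)^2=40\nu q$. Then

$$\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{40\nu}.$$

Let $e_1,\dots,e_k,u_1,\dots,u_k$ be orthonormal and let $e_0=0$. Define

$$a_j=\tfrac12(e_j-e_{j-1})+3\sqrt\nu\,u_j\quad(j<k),\qquad a_k=\tfrac12\big(\sqrt{1-q}\,e_k-e_{k-1}\big)+3\sqrt\nu\,u_k.$$

These vectors have $\|a_j\|^2\le\frac12+9\nu\le1$.

*Link $j$* is the loss $\phi(r_j-a_j^Tz)$, where $r_1=(1-q)/4$ and $r_j=0$ for $j>1$. Given a permutation $\pi$ of $\{1,\dots,k\}$, the *chain problem* assigns link $j$ to example $\pi(j)$ and the zero loss to all other examples.

**Lemma 1.** *The chain problem has minimizer $z^*=\sum_jq^ja_j$, and all $k$ links are support vectors. If $J\le k/2$ and $z\in\operatorname{span}(a_1,\dots,a_J)$, then $\|z-z^*\|^2\ge\frac12q^{2J}\|z^*\|^2$.*

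*Proof.* The Gram matrix of the $a_j$ is tridiagonal, with off-diagonal entries $-1/4$. Its diagonal is $9\nu+\frac14(1,2,\dots,2,2-q)$. Hence, for every $j$,

$$a_j^Tz^*=r_j+q^j\Big(9\nu-\frac{(1-q)^2}{4q}\Big)=r_j-\nu q^j.$$

Link $j$ therefore has gradient $-\nu q^ja_j\ne0$ at $z^*$, and $f'(z^*)=0$.

For $j<k$, the squared norm of $z^*$ on the pair $(e_j,u_j)$ is $q^{2j}\big((1-q)^2/4+9\nu\big)$. For $j=k$ it is at least this large. Since $z$ vanishes on the pairs with $j>J$,

$$\frac{\|z-z^*\|^2}{\|z^*\|^2}\ge\frac{\sum_{j=J+1}^kq^{2j}}{\sum_{j=1}^kq^{2j}}\ge\frac{q^{2J}}2.\qquad\blacksquare$$

### A.1 Proof of Proposition 1

Call a link *found* once it has returned a nonzero gradient. Suppose that the found links are $1,\dots,j$. Then all evaluation points lie in $\operatorname{span}(a_1,\dots,a_j)$, where every link beyond $j+1$ has argument zero and hence gradient zero. So the links are found in order.

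Each link is found by a probe. By locality, finding $J$ links within $N$ iterations requires $\pi(1),\dots,\pi(J)$ to be a subsequence of the null run's list.

Choose $\pi$ uniformly and independently of the seed, and let $J=\lceil44W\rceil\le45W\le k/2$. Let $Q$ count the entries of the null list that belong to $\{1,\dots,k\}$. By Markov's inequality, $Q\le4kW$ with probability at least $3/4$. For any such list, a union bound over positions bounds the probability of the subsequence event by

$$\frac{\binom QJ}{k(k-1)\cdots(k-J+1)}\le\Big(\frac{2eQ}{Jk}\Big)^J\le\Big(\frac{8e}{44}\Big)^J\le2^{-44}.$$

Hence, for some fixed $\pi$, fewer than $J$ links are found with probability at least $0.74$. On this event Lemma 1 applies to every iterate, and

$$q^{2J}\ge\exp\big(-90\sqrt{40}\,W/\sqrt K\big)\ge\exp\big(-570\,W/\sqrt K\big).\qquad\blacksquare$$

### A.2 Proof of Proposition 2

An example receives at most $3N$ requests in $N$ iterations. In the null run, $p$ evaluations need at least $2^{p-3}$ requests. We can therefore apply §A.1 with $W=\log_2(32N)$, which gives $J\le k/100$. Fix the resulting $\pi$, and let $z_t$ be the iterates on the chain problem.

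**The embedding.** Define

$$\bar x=\frac1{3\sqrt\nu}\sum_j\big(\tfrac32-r_j\big)u_j,\qquad a_0=\frac\nu k\,\bar x.$$

Example $\pi(j)$ has feature vector $a_j$. Another $k$ examples, the *anchors*, have $a_0$. The remaining $n-2k$ examples have $18a_0$. Direct calculation gives

$$a_0^T\bar x\in\big[\tfrac16,\tfrac14\big],\qquad 0\le a_0^Ta_j\le\frac{3\nu}{2k},\qquad\|18a_0\|^2\le\frac{81\nu}k\le1.$$

At the point $\bar x+z$, the HSVM loss of example $\pi(j)$ equals link $j$ at $z$.

For $z=\sum_j\alpha_ja_j$, write $S(z)=\sum_j|\alpha_j|$. If $S(z)\le kK/18$, then $a_0^T(\bar x+z)\in[\frac1{12},\frac13]$. At such a point each anchor has gradient $-a_0$, and the last $n-2k$ examples have gradient zero. The anchors are then never skipped, they cancel in the gradient difference in (2), and they add $-\lambda\bar x$ to $\mu$.

This has two consequences:

- The HSVM has minimizer $\bar x+z^*$ and $2k$ support vectors, since $S(z^*)\le k\le kK/18$.
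- Its iterates from $x_0=\bar x$ equal $\bar x+z_t$ for as long as $S(z_t)\le kK/18$.

**The iterates stay in this region.** Let $B_t$ indicate that iteration $t$ samples one of $\pi(1),\dots,\pi(J)$. On the event that fewer than $J$ links are found, $0\le\phi'\le1$ gives

$$S(z_{t+1})\le(1-\eta\lambda)S(z_t)+\eta(B_t+J/n).$$

So $S(z_t)\le JK+Z_t$, where $Z_t=\sum_{s<t}\eta(1-\eta\lambda)^{t-1-s}B_s$.

The variable $Z_t$ is a sum of independent terms in $[0,1]$, and its mean is at most $JK$. Thus $\mathbb Ee^{Z_t}\le e^{(e-1)JK}$, and

$$\Pr\big(JK+Z_t>kK/18\big)\le e^{eJK-kK/18}\le e^{-kK/40}.$$

The total failure probability is at most $0.26+Ne^{-kK/40}<1/3$. The claim now follows from §A.1 and $570/\log2<823$. ∎

## Appendix B: Convergence with Additive Backoff

Let $y_i=g_i'(x^*)$, and let $\bar y=-\lambda x^*$ be their mean. Let $c_i=g_i'(w)$ for $i\in\mathcal B$ and $c_i=0$ otherwise. Put $u_i=c_i-y_i$, with mean $\bar u=\mu-\bar y$. A sleeping example has $u_i=-y_i$.

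We weight the potential of [11, 12] by the squared counters:

$$\Psi_t=(1+\eta\lambda)^2\|x_t-x^*\|^2+\sum_iM_i,\qquad M_i=4\eta^2\delta_i^2\|u_i\|^2.$$

Below, $\mathbb E_t$ conditions on the state at the start of iteration $t$.

**Lemma 2.** *If $\eta\le1/(9L)$, then*

$$\mathbb E_t\Psi_{t+1}\le\|x_t-x^*\|^2+\sum_i\Big(1-\frac1{2n\delta_i^2}\Big)M_i.$$

*Proof.* Write $e=x_t-x^*$. Let $p_i=x_t$ if $i$ is awake, and $p_i=\operatorname{prox}_{\eta\delta_ig_i}(x_t)$ if it is asleep. Set $h_i=g_i'(p_i)$ and $d_i=h_i-y_i$.

A sleeping example has $x_t-p_i=\eta\delta_ih_i$. Call it *idle* if $g_i'(x_t)=0$, in which case $h_i=0$, and *missed* otherwise.

In every case $v=\delta_i\xi h_i-c_i$, where $\xi$ is Bernoulli with mean $1/\delta_i$. Since $(1+\eta\lambda)x^*=x^*-\eta\bar y$,

$$(1+\eta\lambda)(x_{t+1}-x^*)=e-\eta\big[(\delta_i\xi h_i-y_i)-(u_i-\bar u)\big].$$

The vectors $u_i-\bar u$ sum to zero, and $\sum_i\|u_i-\bar u\|^2\le\sum_i\|u_i\|^2$. The expected squared norm of the right side is therefore at most

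$$\|e\|^2+\frac1n\sum_i\Big[-2\eta\langle d_i,e\rangle+\eta^2(\delta_i-1)\|h_i\|^2+2\eta^2\|d_i\|^2+2\eta^2\|u_i\|^2\Big].$$

Co-coercivity [9, Theorem 2.1.5] gives

$$\langle d_i,p_i-x^*\rangle\ge\|d_i\|^2/L\ge9\eta\|d_i\|^2.$$

For a sleeping example, $e=(p_i-x^*)+\eta\delta_ih_i$, and the terms involving $\delta_i$ total at most

$$\eta^2\delta_i\big(\|h_i\|^2-2\langle d_i,h_i\rangle\big)=\eta^2\delta_i\big(\|y_i\|^2-\|d_i\|^2\big).$$

This vanishes if the example is idle. Hence the $i$-th bracket is at most

$$R_i=\eta^2\big(-16\|d_i\|^2+2\|u_i\|^2+\delta_i\|u_i\|^2\,\mathbf 1\{i\text{ is missed}\}\big).$$

Let $\Delta_i$ be $n$ times the expected change in $M_i$. There are three cases.

- **Awake.** With probability $1/n$, a snapshot replaces $u_i$ by $d_i$ and leaves $\delta_i\le2$. So $\Delta_i\le16\eta^2\|d_i\|^2-4\eta^2\|u_i\|^2$, and $R_i+\Delta_i\le-2\eta^2\|u_i\|^2$.
- **Idle.** Here $d_i=u_i$ and $\delta_i\ge2$. With probability $1/(n\delta_i)$, the counter grows by at most one. So $\Delta_i\le4\eta^2(2+1/\delta_i)\|u_i\|^2\le10\eta^2\|u_i\|^2$, and $R_i+\Delta_i\le-4\eta^2\|u_i\|^2$.
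- **Missed.** With probability $1/(n\delta_i)$, the counter drops to one and $u_i$ is unchanged. So $\Delta_i=-4\eta^2(\delta_i-1/\delta_i)\|u_i\|^2$. Since $\delta_i\ge2$, we get $R_i+\Delta_i\le\eta^2(2-3\delta_i+4/\delta_i)\|u_i\|^2\le-2\eta^2\|u_i\|^2$.

In all three cases, $R_i+\Delta_i\le-M_i/(2\delta_i^2)$. Summing over $i$ proves the lemma. ∎

### B.1 Proof of Proposition 3

**(a)** Let $D_t\le D$ be the largest counter of a support vector, or $1$ if there are none. Sleeping non-support vectors have $M_i=0$. Also $(1+\eta\lambda)^{-2}\le1-\eta\lambda$, because $\eta\lambda\le1/9$. Lemma 2 then gives

$$\mathbb E_t\Psi_{t+1}\le\rho(D_t)\Psi_t.\tag{4}$$

After the first snapshot, $\delta_i\le2$ and $\|u_i\|\le L\|x_0-x^*\|$. So

$$\Psi_0\le\frac{100+16n}{81}\|x_0-x^*\|^2\le2n\|x_0-x^*\|^2,$$

and iterating (4) proves (a).

**(b)** Lemma 2 also gives $\mathbb E_t\Psi_{t+1}\le\Psi_t-2\eta\lambda\|x_t-x^*\|^2$. Hence $\sum_t\|x_t-x^*\|^2$ has finite expectation, and $x_t\to x^*$ almost surely.

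From some time on, every support vector therefore has $g_i'(x_t)\ne0$, and its counter can no longer increase. By the conditional Borel–Cantelli lemma, an example cannot sleep forever with a bounded counter without being evaluated again. So $D_t=1$ for all large $t$.

By (4), $\Psi_t/\prod_{s<t}\rho(D_s)$ is a nonnegative supermartingale, so it is almost surely bounded. This proves (b).

**(c)** In the null run, the number of evaluations of example $i$ is $\delta_i-1$ plus the number made at the cap. The latter has expectation at most $T/D$. Each iteration raises $\delta_i^2$ by at most $(2+1/\delta_i)/n\le2.5/n$ in expectation. By Jensen's inequality, $\mathbb E\delta_i\le\min\{D,\sqrt{4+2.5T}\}$, which proves (c). ∎

## Appendix C: The Shared Counter

A *phase* of Algorithm 2 runs from one reset of the clock to the next. We index the iterates of a phase by the clock, and in this appendix we write $\rho=1-\eta\lambda$.

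**Lemma 3.** *Let $F$ be $\lambda$-strongly convex and $(1/\eta)$-smooth, with $\rho>0$. Let $x^+=x-\eta F'(x)$, $G=\|F'(x)\|^2$ and $G^+=\|F'(x^+)\|^2$. Then*

$$G^+\le\rho^2G,\qquad \eta\,(G+G^+/\rho)\le2\big(F(x)-F(x^+)\big)\le\eta(1+\rho)G.$$

*Proof.* Write $g=F'(x)$ and $g^+=F'(x^+)$. The function $F-\frac\lambda2\|\cdot\|^2$ is convex and $(\rho/\eta)$-smooth. Its gradients at $x$ and $x^+$ differ by $h=\rho g-g^+$. Applying [9, Theorem 2.1.5] to it gives

$$\|h\|^2\le\rho\langle h,g\rangle,\qquad F(x)-F(x^+)\ge\eta\langle g^+,g\rangle+\frac{\lambda\eta^2}2G+\frac\eta{2\rho}\|h\|^2.$$

The first inequality yields $G^+=\|\rho g-h\|^2\le\rho^2G$. Expanding $\|h\|^2$ in the second yields the lower bound on the decrease. The upper bound is strong convexity at $x$. ∎

### C.1 Proof of Proposition 4(a)

It suffices to prove the bound for each iterate $x_T$ of a phase, including the last. For $T=1$ the step is an exact gradient step, so assume $T\ge2$.

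Let $F_t$ be $f$ with every example skipped in step $t$ replaced by its minimum value. Then $F_t\le f$, and step $t$ is a gradient step on $F_t$. Put $V_t=F_t(x_t)$ and $G_t=\|F_t'(x_t)\|^2$.

At a successful check, the old working function, the new one and $f$ agree in value and in gradient. So Lemma 3 relates $(V_t,G_t)$ to $(V_{t+1},G_{t+1})$ whenever $t+1<T$.

Let $\tau$ be the last check time before $T$. That check succeeded, so $V_\tau=f(x_\tau)\ge f(x^*)\ge F_t(x^*)$. By assumption, $T\le2\tau$. Strong convexity of $F_t$ gives

$$\|x_{t+1}-x^*\|^2\le\rho\|x_t-x^*\|^2-\eta E_t,\qquad E_t=2(V_t-V_\tau)-\eta G_t.\tag{5}$$

Summing the bounds of Lemma 3 gives

$$E_t\ge\begin{cases}\eta\sum_{u=t}^{\tau-1}(G_u+G_{u+1}/\rho)-\eta G_t,&t<\tau,\\[2pt] -\eta(1+\rho)\sum_{u=\tau}^{t-1}G_u-\eta G_t,&\tau\le t<T.\end{cases}$$

The $G_u$ have nonnegative coefficients in the first line and nonpositive coefficients in the second. Let $\hat G_u=\rho^{2(u-\tau)}G_\tau$. Lemma 3 gives $G_u\ge\hat G_u$ for $u\le\tau$, and $G_u\le\hat G_u$ for $u\ge\tau$. We may therefore replace $G_u$ by $\hat G_u$ in both lines. Since

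$$\eta(\hat G_u+\hat G_{u+1}/\rho)=\eta(1+\rho)\hat G_u=(\hat G_u-\hat G_{u+1})/\lambda,$$

both sums telescope, and

$$E_t\ge\frac{G_\tau}\lambda\big(\rho^{2(t-\tau)+1}-1\big).$$

Unrolling (5), with $s=t-\tau+\frac12$, we obtain

$$\|x_T-x^*\|^2\le\rho^T\|x_0-x^*\|^2-\frac{\eta G_\tau}\lambda\,\rho^{T-\tau-1/2}\sum_{s=1/2-\tau}^{T-\tau-1/2}\big(\rho^s-\rho^{-s}\big).$$

The summand is odd in $s$ and positive for $s<0$. Since $T\le2\tau$, every term with $s>0$ cancels against its mirror image. So the sum is nonnegative. ∎

### C.2 Proof of Proposition 4(b)

The iterates will slide along the margin of one example and overshoot the corner where the two margins meet. They then do the same along the other margin.

**Constants.** Suppose that $\tau_{j+1}\ge b\tau_j$ for infinitely many $j$, where $b>2$. Choose $\alpha\in(0,\frac12]$ so that $\chi=\cos\alpha$ satisfies $\chi(b-1)>1$. Put $s=\sin\alpha$ and $P=3(1-\chi)/(2s)$.

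The function $y(1+\chi)-1-\chi y^b$ vanishes at $y=1$ and has a negative derivative there. Fix $y\in(0,1)$ where it is positive. For $Y\in[0,y^b]$, let

$$p^\circ=\frac{P(1+\chi)}{1+\chi Y}.$$

Then $yp^\circ>P>Yp^\circ$. By compactness, there is a $\gamma\in(0,P)$ such that, for all these $Y$,

$$y(p^\circ-\gamma)\ge P+\gamma,\qquad Y(p^\circ+\gamma)\le P-\gamma.\tag{6}$$

Take large consecutive check times $\tau$ and $T\ge b\tau$, and set $\lambda=y^{-1/\tau}-1$. With $L=1$, we have $\eta=\rho=1/(1+\lambda)$ and $\rho^\tau=y$. Let $Y=\rho^T\le y^b$. We can make $\lambda$ as small as we like, and the constants in $O(\lambda)$ below depend only on $\alpha$, $y$ and $\gamma$.

**The problem.** Let $a_+$ and $a_-$ be unit vectors at angle $\alpha$. Define

$$r_\pm(x)=\tfrac32-a_\pm^Tx,\qquad p_\pm(x)=(a_\mp-\chi a_\pm)^Tx/s.$$

These satisfy

$$r_\mp=\chi r_\pm-s(p_\pm-P).\tag{7}$$

When $A=\{+\}$ and $0\le r_+\le1$, one step acts as

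$$p_+\mapsto\rho p_+,\qquad r_+\mapsto\tfrac\rho2r_++\tfrac32(1-\rho).\tag{8}$$

Call $x$ *$(+)$-ready* if $0\le r_-(x)\le4\lambda$ and $|p_+(x)-p^\circ|\le\gamma$. Define $(-)$-ready symmetrically. We show that a phase starting at a $(+)$-ready point $x_0$ ends at time $T$ at a $(-)$-ready point.

**The checks up to $\tau$ succeed.** Let $\sigma=p_+(x_0)-P\in[\gamma,2P]$. By (7), $r_+(x_0)=s\sigma/\chi+O(\lambda)$. This lies in $(0,1)$, because $2Ps/\chi<1/2$.

The first step differs from (8) by $O(\lambda)$. So, for as long as the later steps use $A=\{+\}$,

$$p_+(x_t)=\rho^tp_+(x_0)+O(\lambda),\qquad 0<r_+(x_t)\le2^{-t}s\sigma/\chi+O(\lambda).$$

By (7),

$$r_-(x_t)\le s\Big[2^{-t}\sigma-\big(\rho^tp_+(x_0)-P\big)\Big]+O(\lambda).$$

For $1\le t\le\tau$, the bracket is at most $-\gamma/2+O(\lambda)$. When $2^{-t}\sigma\le\gamma/2$, this follows from (6). For the boundedly many other values of $t$, it follows from $\rho^tp_+(x_0)-P=\sigma-O(\lambda)$ and $2^{-t}\sigma\le\sigma/2$.

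Thus $r_-(x_t)<0$ throughout this range. The first check sets $A=\{+\}$, and all checks up to $\tau$ succeed and keep this set.

**The check at $T$ fails.** By (8), $0<r_+(x_T)\le2^{1-T}+3\lambda\le4\lambda$, where we use $\lambda\ge\log(1/y)/\tau$ and that $\tau$ is large. By (6), $p_+(x_T)\le P-\gamma+O(\lambda)$. So $r_-(x_T)>0$ by (7), and the check fails.

Using both identities in (7),

$$p_-(x_T)=P-\chi\big(p_+(x_T)-P\big)+O(\lambda)=p^\circ-\chi Y\big(p_+(x_0)-p^\circ\big)+O(\lambda).$$

This is within $\chi\gamma+O(\lambda)\le\gamma$ of $p^\circ$, so $x_T$ is $(-)$-ready.

By symmetry, the two kinds of phase alternate forever. Each moves the iterate by at least $(1-y)P-O(\lambda)>0$, so the iterates do not converge. ∎

## References

[1] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[2] R. Babanezhad, M. O. Ahmed, A. Virani, M. Schmidt, J. Konečný and S. Sallinen. Stop wasting my gradients: Practical SVRG. *NIPS*, 2015. arXiv:1511.01942.

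[3] T. Joachims. Making large-scale SVM learning practical. In *Advances in Kernel Methods*, MIT Press, 1999.

[4] K. Ogawa, Y. Suzuki and I. Takeuchi. Safe screening of non-support vectors in pathwise SVM computation. *ICML*, 2013.

[5] T. B. Johnson and C. Guestrin. StingyCD: Safely avoiding wasteful updates in coordinate descent. *ICML*, 2017.

[6] R. Bao, B. Gu and H. Huang. An accelerated doubly stochastic gradient method with faster explicit model identification. arXiv:2208.06058, 2022.

[7] T. Chen, G. B. Giannakis, T. Sun and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

[8] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4), 2014.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

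[11] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NIPS*, 2015.

[12] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[13] N. Karampatziakis and J. Langford. Online importance weight aware updates. *UAI*, 2011.

[14] A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.

[15] G. Barzilai, O. Shamir and M. Zamani. Are convex optimization curves convex? arXiv preprint, 2025.

[16] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
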